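# Tight Bounds on the Value of Backtracking in Bayesian Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a tree search can gain by returning to nodes it has passed over. Consider any random tree of depth $H$ whose subtrees are independent given the observed states of their roots. We show that a variable-width beam search with restarts finds a goal at no more than $\ln H+\ln\ln H+O(1)$ times the expected cost of the Bayes optimal policy, and that this factor is tight up to the additive constant. For searches that may back up $d$ levels, the same formula holds with $H/(d+1)$ in place of $H$. The bounds do not depend on the branching factor, the state space, or the costs. With unrestricted backtracking, an expected $2H$ parallel rounds suffice to come within a factor of 2 of optimal. Without the independence assumption, the gain from backtracking can be exponential in $H$.

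## 1 Introduction

Many problems in planning and in language model inference are solved by growing a tree of partial solutions. Extending a partial solution has a cost, such as a number of generated tokens, and reveals some continuations. The aim is to reach an acceptable complete solution cheaply.

Two kinds of search are in common use. Best-first search and its relatives *backtrack*: when a line of search disappoints, they return to an earlier alternative. Beam search and particle methods advance one level at a time, and permanently drop whatever they do not extend. Methods of the second kind are easy to batch and store only the current level. However, they must pay for an alternative before knowing whether it will be needed.

In this work we ask how large this disadvantage can be. The comparison has been studied empirically (Snell et al., 2024; Qin et al., 2025; Xu et al., 2026). On the theoretical side, Legrand and Maillard (2024) raise it as an open problem for one Gaussian tree model, in which they expect beam search to be nearly optimal. We study it for an arbitrary known prior in which the future of a node depends only on its observed state. To our knowledge, no bound was previously known in this generality.

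Imitating the optimal policy does not give a good bound. Suppose that every level has an expensive fallback, which is needed with probability $10/H$. A backtracking search pays for about ten fallbacks. A level-by-level imitation that keeps them all pays for $H$, and one that drops them all almost always fails. This suggests a gap polynomial in $H$.

We make two contributions. First, we show that the gap is only logarithmic, and we determine it to within an additive constant for every permitted amount of backtracking. The policy is simple. It ranks nodes by a cost-to-benefit index, keeps nodes until the next one is unlikely to be needed, and never expands a node whose index is worse than that of a node it has dropped.

Second, we identify where the gap comes from. It remains logarithmic in $H$ when restarts are forbidden and the objective is expected reward. It falls to a constant if the search is parallel but may backtrack. It becomes exponential if branches share hidden information.

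## 2 Related Work

The average-case analysis of tree search has concentrated on independent additive edge weights (Karp and Pearl, 1983). In that model, Aldous (1992) and Stacey (1999) study best-first search, Pemantle (2009) proves lower bounds for all algorithms, and Bérard and Gouéré (2010) find the asymptotic performance of a wide beam. Legrand and Maillard (2024) analyze beam search for Gaussian weights with level-dependent variance. These results estimate the performance attainable under a particular prior. We compare two classes of policies under every prior, without estimating the performance of either.

Aldous and Vazirani (1994) analyze a level-by-level particle method in terms of an imbalance parameter of the tree. For language models, He et al. (2026) compare beam search with sequence-level sampling, and Rohatgi et al. (2025) use backtracking to tolerate errors in a verifier. Closest to our setting, Azarmehr et al. (2026) model inference as a Markov chain that can be rewound, and derive the optimal sequential algorithm.

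Finally, our proofs use two existing tools. One is the reduction of restart policies to a cost-to-success ratio (Luby et al., 1993; Streeter, 2019). The other is the theory of index policies, discussed in §3.3. For runs that do not branch, Streeter (2019) shows that an optimal policy never needs to resume an abandoned run. Theorem 1 measures how far this conclusion fails when runs can branch.

## 3 Theoretical Results

We first define the problem and the classes of policies. We then prove the main theorem, and consider three variations of the model.

### 3.1 Problem Definition

A search problem of depth $H$ consists of:

- a standard Borel space of *states*, partitioned into levels $1,\dots,H+1$, with a root state $x_0$ at level 1;
- for each state $x$ at level $h\le H$, a distribution $\mathcal K(x)$ over finite, possibly empty, lists of states at level $h+1$;
- for each such state, a finite *cost* $c(x)\ge0$, with $c(x_0)>0$; and
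- a set of *goals* among the states at level $H+1$.

All of these are measurable and known to the policy. A random tree is grown from a root in state $x_0$ by giving each node in state $x$ a list of children drawn independently from $\mathcal K(x)$. The states of siblings may be correlated. Each tree is finite, and we assume it contains a goal with positive probability. We reserve the word *leaf* for nodes at level $H+1$. A goal that occurs earlier can be joined to that level by a path of cost zero.

Except in §3.4, a policy has access to an infinite sequence of independent trees. Initially only their roots are visible. To *expand* a visible non-leaf node $v$, the policy pays $c(v)$, and the children of $v$ and their states become visible. The *frontier* is the set of visible nodes that have not been expanded. The model has the following property.

> **(I)** Given everything a policy has seen, the subtrees below the frontier nodes are independent, and the law of each is determined by the state of its root.

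The cost of a policy is the expected amount it pays until a goal is visible. It is infinite if the policy fails with positive probability. We write $\mathrm{OPT}$ for the infimum of this cost over all policies.

In language model inference, a state might be the text generated so far together with any verifier scores. Repeated sampling from one prefix can be represented by letting a node stand for a single draw, whose children are many identical opportunities to extend the result. In the additive models of §2, a state is a level and a partial sum.

#### 3.1.1 Types of Policies

A *pass* is a possibly randomized policy that starts on fresh trees and halts almost surely, with or without a goal.

**Definition 1.** A pass has **lookback** $d$ if, after expanding a node at level $h$, it never expands a node at a level smaller than $h-d$.

**Definition 2.** A **beam pass** has $H$ rounds. In round $h$ it selects a finite set of visible nodes at level $h$, and expands them simultaneously.

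A beam pass has lookback 0. Its width may depend on what it has seen.

**Definition 3.** A **restart policy** runs passes until one finds a goal. Each pass may be chosen using the outcomes of earlier ones.

Let $\mathrm{OPT}_d$ be the infimum of the cost over restart policies whose passes have lookback $d$. The value of backtracking beyond $d$ levels is

$$
\Gamma_d(H)=\sup\frac{\mathrm{OPT}_d}{\mathrm{OPT}},
$$

where the supremum is over all search problems of depth $H$.

### 3.2 The Value of Backtracking

**Theorem 1.** *Let $d\ge0$ and $n=\lceil H/(d+1)\rceil$.*

*(a) For every search problem and every $\delta\in(0,1)$, some pass with lookback $d$ finds a goal with probability at least $1-\delta$, at expected cost at most*

$$
\big(\ln(n/\delta)+2\big)\,\mathrm{OPT}.
$$

*For $d=0$ it is a beam pass.*

*(b) For $n\ge3$,*

$$
\Gamma_d(H)=\ln n+\ln\ln n+O(1),
$$

*where the implied constant is absolute. The lower bound holds even for problems with finitely many states and unit costs.*

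In particular, a fixed amount of lookback changes the worst-case factor only by an additive constant. To guarantee a constant factor, a search must be able to back up a constant fraction of the depth.

The proof has three parts. We first assign a price to each state, and show that $\mathrm{OPT}$ is the price of the root (Lemma 2). We then define a pass and bound its cost and its failure probability (Lemmas 3 and 4). Last, we construct a matching family of problems (Lemma 5).

For a pass $\tau$, let $c(\tau)$ be its expected cost and $q(\tau)$ its success probability. The following lemma lets us work with one pass at a time. The argument is that of Luby et al. (1993, Lemma 1) and Streeter (2019, Lemmas 1–3).

**Lemma 1.** $\mathrm{OPT}_d=\inf_\tau c(\tau)/q(\tau)$, *where $\tau$ ranges over passes with lookback $d$ and $q(\tau)>0$.*

*Proof.* If we repeat $\tau$, the $j$th pass is run with probability $(1-q(\tau))^{j-1}$. The total expected cost is therefore $c(\tau)/q(\tau)$.

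Conversely, let $\gamma$ be the infimum, and consider a restart policy of finite cost. Given the earlier passes, the expected cost of the next pass is at least $\gamma$ times its success probability. The events that the policy ends with pass $j$ are disjoint and have total probability 1. Summing over $j$ shows that its cost is at least $\gamma$. ∎

#### 3.2.1 Prices

Give each leaf a *price* $\rho$, equal to $0$ for a goal and $\infty$ otherwise, and let $W(v)=\rho(v)$ for a leaf $v$. For the other nodes, working upward, define

$$
\begin{aligned}
Z(v)&=\min\{W(u):u\text{ is a child of }v\},\\
\rho(v)&=\min\{z\ge0:\ \mathbb E[(z-Z(v))^+]\ge c(v)\},\\
W(v)&=\max\{\rho(v),Z(v)\}.
\end{aligned}
$$

Here $\min\emptyset=\infty$, and the expectation is conditional on the state of $v$. Thus $W(v)$ is the smallest possible value of the largest price on a path from $v$ to a leaf.

The variables $Z(v)$ and $W(v)$ depend on the unseen subtree, and are used only in the analysis. The price $\rho(v)$ and the tail function

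$$
T_v(z)=\mathbb P[Z(v)>z]
$$

depend only on the state of $v$, so a policy can use them.

The function $z\mapsto\mathbb E[(z-Z(v))^+]$ is continuous and vanishes at $0$. It is unbounded unless $Z(v)=\infty$ almost surely. Hence an infinite price implies $Z(v)=\infty$ almost surely, and a finite price satisfies

$$
c(v)=\mathbb E[(\rho(v)-Z(v))^+]=\int_0^{\rho(v)}\big(1-T_v(z)\big)\,dz. \tag{1}
$$

By induction from the leaves, almost surely every node with a goal below it has finite $W$. So $\rho_0=\rho(x_0)$ is finite. Because $c(x_0)>0$, equation (1) shows that a root has $Z<\rho_0$, and hence $W=\rho_0$, with positive probability. Let $W_0$ be the least value of $W$ among the roots. With infinitely many trees, $W_0=\rho_0$ almost surely.

*Best-first search* expands the frontier node of least price until a goal is visible. It breaks ties by the index of the tree, and then by a fixed order on positions within a tree.

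**Lemma 2.** *Fix $R\in(0,\infty)$, and let $\Psi$ be the minimum of $R$ and the values of $W$ on the frontier. Under any policy, $\Psi$ never increases, and its expected total decrease is at most the expected amount paid. Moreover, $\mathrm{OPT}=\rho_0$, and best-first search is optimal.*

*Proof.* Expanding $v$ replaces $W(v)$ by $Z(v)\le W(v)$ in the minimum. So $\Psi$ falls by at most $D(v)=(\rho(v)-Z(v))^+$, where $D(v)=0$ if $Z(v)=\infty$. By (I) and (1), the conditional mean of $D(v)$ when $v$ is chosen is at most $c(v)$, with equality if $\rho(v)<\infty$. Summing over expansions proves the first claim.

Now take $R=\rho_0$. Then $\Psi$ starts at $\rho_0$, and equals $0$ once a goal is visible. Hence $\mathrm{OPT}\ge\rho_0$.

A node $v$ chosen by best-first search has $\rho(v)\le\Psi$. If $D(v)>0$, then $W(v)=\rho(v)=\Psi$, and $\Psi$ falls by exactly $D(v)$. Thus $\sum_vD(v)\le\rho_0$, and the expected amount paid is at most $\rho_0$. It follows that almost surely only finitely many roots are expanded. The search therefore halts, which it does only at a goal. ∎

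#### 3.2.2 A Near-Optimal Pass

Divide the levels $1,\dots,H$ into $n$ consecutive *blocks* of at most $d+1$ levels each. Algorithm 1 searches best-first inside a block, and collects nodes at the block's last level in a beam $\mathcal B$. It moves on when the beam probably leads to a path that is no more expensive than the best remaining node.

**Algorithm 1: CappedPass**

*Parameters:* $\eta\in(0,1)$ and $R\in(0,\infty)$.

1. Set the cap $\theta\leftarrow R$, and let the queue $\mathcal Q$ be the set of roots.
2. For each block in order:
   1. Set $\mathcal B\leftarrow\emptyset$.
   2. While $\mathcal Q$ contains a node of price at most $\theta$:
      - Let $v$ be a node of least price in $\mathcal Q$.
      - If $\prod_{u\in\mathcal B}T_u(\rho(v))\le\eta$, set $\theta\leftarrow\rho(v)$ and leave the while loop. Call this a *cut*.
      - Otherwise *accept* $v$ and remove it from $\mathcal Q$. If $v$ is at the last level of the block, add it to $\mathcal B$. If not, expand it and add its children to $\mathcal Q$.
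   3. Drop all nodes in $\mathcal Q$. Expand all nodes in $\mathcal B$, and let $\mathcal Q$ be the set of their children.

The algorithm has lookback $d$. When $d=0$, every accepted node goes into $\mathcal B$, so each level is expanded in a single batch.

In the analysis, dropped nodes remain part of the frontier. A node has price at least $\theta$ when it is dropped, and $\theta$ never increases. This gives the following invariant.

> **(C)** When $v$ is accepted, every frontier node outside $\mathcal B$ has price at least $\rho(v)$.

The next lemma is the main step. Its bound does not depend on the number of levels. We use (1) to spread the cost of each node over the thresholds below its price, and show that each threshold is charged only about $\ln(1/\eta)$ over the entire run.

**Lemma 3.** *Algorithm 1 halts almost surely, and its expected cost is at most $(\ln(1/\eta)+2)R$.*

*Proof.* Fix $z\in[0,R)$. Divide the run into steps, each of which accepts one node or expands one accepted node. Call a node *pending* if it has been accepted but not yet expanded. Assign each frontier node $u$ a factor

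$$
f(u)=\begin{cases}T_u(z)&\text{if $u$ is pending,}\\ \mathbb P[W(u)>z\mid\text{state of }u]&\text{otherwise.}\end{cases}
$$

For a non-leaf node that is not pending, $f(u)=1$ if $\rho(u)>z$, and $f(u)=T_u(z)$ if $\rho(u)\le z$. After each step, define

$$
F=\prod_{u\in\text{frontier}}f(u),\qquad
A=\sum_{\substack{v\text{ accepted so far}\\ \rho(v)>z}}\big(1-T_v(z)\big),\qquad
M=Fe^{A}.
$$

Initially $M\le1$. We claim that $M$ is a supermartingale with respect to the observed history. There are three kinds of step.

- Accepting a node with $\rho(v)\le z$ changes neither $F$ nor $A$.
- Accepting a node with $\rho(v)>z$ multiplies $M$ by $T_v(z)e^{1-T_v(z)}\le1$.
- Expanding a pending node $v$ leaves $A$ unchanged, and replaces the factor $T_v(z)$ by the product of its children's factors. By (I), this product is the probability that $Z(v)>z$ given the list of children. Its conditional mean is therefore $T_v(z)$.

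Let $M^*$ be the supremum of $M$ over the run. The maximal inequality for nonnegative supermartingales gives $\mathbb P[M^*\ge e^s]\le e^{-s}$. Integrating over $s\ge0$ gives $\mathbb E[\ln^+M^*]\le1$.

Consider the moment just before a node $v$ with $\rho(v)>z$ is accepted. The pending nodes are exactly those in $\mathcal B$. By (C), every other frontier node has factor 1. Tail functions are nonincreasing and no cut occurred, so

$$
F=\prod_{u\in\mathcal B}T_u(z)\ \ge\ \prod_{u\in\mathcal B}T_u(\rho(v))\ >\ \eta .
$$

At this moment, therefore, $A=\ln(M/F)\le\ln^+M^*+\ln(1/\eta)$. Accepting $v$ adds at most 1 to $A$, and no other kind of step changes $A$. Its final value $A_z$ thus satisfies

$$
\mathbb E[A_z]\le\ln(1/\eta)+2 .
$$

Every accepted node has price at most $R$. By (1), on every run,

$$
\sum_{v\text{ accepted}}c(v)=\int_0^RA_z\,dz .
$$

Taking expectations gives the cost bound. The argument did not assume that the run is finite. Since the bound is finite and $c(x_0)>0$, almost surely only finitely many roots are accepted, and so the algorithm halts. ∎

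**Lemma 4.** *Outside an event of probability at most $n\eta$, the following holds: if $W_0\le R$, then Algorithm 1 reveals a leaf of price at most $W_0$.*

*Proof.* Say that a cut which sets the cap to $\theta'$ is *wrong* if $Z(u)>\theta'$ for all $u\in\mathcal B$. The nodes in $\mathcal B$ are unexpanded at the time of the cut. By (I), the conditional probability that it is wrong is $\prod_{u\in\mathcal B}T_u(\theta')\le\eta$. Each block has at most one cut, so the probability that any cut is wrong is at most $n\eta$.

Suppose that no cut is wrong and that $W_0\le R$. We show that, between blocks, $\mathcal Q$ contains a node with $W\le\min\{W_0,\theta\}$. This holds initially. Assume it holds at the start of a block, and let $w$ be the value of $\min\{W_0,\theta\}$ at that time.

A non-leaf node with $W\le w$ has $Z\le w$, and so has a child with $W\le w$. Hence, throughout the while loop, either $\mathcal Q$ contains a node with $W\le w$ or $\mathcal B$ contains a node with $Z\le w$.

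If the loop ends without a cut, every node in $\mathcal Q$ has price greater than $\theta\ge w$. So $\mathcal B$ contains a node with $Z\le w$.

If the loop ends with a cut to $\theta'$, then $\min_{u\in\mathcal B}Z(u)\le\theta'$, because the cut is not wrong. There are two cases.

- If $\mathcal B$ contains a node with $Z\le w$, this minimum is also at most $w\le W_0$.
- Otherwise $\mathcal Q$ contains a node with $W\le w$. Since $\theta'$ is the least price in $\mathcal Q$, we have $\theta'\le w\le W_0$.

In every case, some node of $\mathcal B$ has a child with $W\le\min\{W_0,\theta\}$ for the current cap $\theta$. This completes the induction. After the last block, $\mathcal Q$ consists of leaves, for which $W=\rho$. ∎

To prove Theorem 1(a), run Algorithm 1 with $R=\rho_0$ and $\eta=\delta/n$. Lemmas 2 and 3 give the cost bound. Because $W_0=\rho_0$ and every leaf of finite price is a goal, Lemma 4 gives success probability at least $1-\delta$.

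Taking $\delta=1/(1+\ln n)$ and applying Lemma 1, we obtain

$$
\Gamma_d(H)\le\Big(1+\frac1{\ln n}\Big)\big(\ln n+\ln(1+\ln n)+2\big)=\ln n+\ln\ln n+O(1).
$$

#### 3.2.3 A Matching Lower Bound

**Lemma 5.** *If $k=\lfloor H/(d+2)\rfloor\ge3$, then $\Gamma_d(H)\ge\ln k+\ln\ln k-O(1)$, even for finite problems with unit costs.*

*Proof.* Fix $a,b\in(0,1)$ and a positive integer $m$. The problem has $k$ stages of $d+2$ levels each, and all costs are 1.

- The nodes at the first level of a stage are *gates*. The roots are the gates of stage 1.
- A gate *opens* with probability $a$, and otherwise has no children. An open gate is followed by a path of $d+1$ nodes, the last of which is a *test*.
- A test *succeeds* with probability $b$, and otherwise has no children. A successful test has $m$ gates of the next stage as its children. In stage $k$, it is instead followed by a single path to a goal.

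The outcome of a gate or test is revealed only when it is expanded.

An unrestricted policy can try up to $m$ gates per stage, one at a time, following each open gate to its test. It advances at the first success, and restarts if all $m$ fail. Each gate tried costs $1+a(d+1)$ on average, and leads to success with probability $ab$. The probability of restarting vanishes as $m\to\infty$, so

$$
\limsup_{m\to\infty}\mathrm{OPT}\le\frac{k(1+a(d+1))}{ab}+H. \tag{2}
$$

Now let $\tau$ be a pass with lookback $d$, finite expected cost, and $q(\tau)>0$. Let $S_j$ be the event that it expands a successful test in stage $j$, let $S_0$ be the sure event, and put $s_j=\mathbb P[S_j]$. Let $N_j$ be the number of gates it opens in stage $j$. Note that $N_j=0$ outside $S_{j-1}$. Define

$$
\beta=-\ln(1-b),\qquad y_j=\beta\,\mathbb E[N_j\mid S_{j-1}].
$$

The tests of a stage lie $d+1$ levels below its gates. Hence all $N_j$ gates are opened before any test of stage $j$ is expanded. The event $S_j$ requires one of the corresponding $N_j$ independent tests to succeed. By Jensen's inequality,

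$$
s_j\le\mathbb E\big[1-e^{-\beta N_j}\big]\le s_{j-1}(1-e^{-y_j}).
$$

Each expanded gate opens with conditional probability $a$. The expected number of gates expanded in stage $j$ is therefore $\mathbb E[N_j]/a=s_{j-1}y_j/(a\beta)$. Writing $G_j=s_j^{-1}\sum_{i\le j}s_{i-1}y_i$, we get

$$
c(\tau)\ge\frac{s_kG_k}{a\beta}\ge\frac{q(\tau)\,G_k}{a\beta}. \tag{3}
$$

It remains to bound $G_k$. With $G_0=0$,

$$
G_j=\frac{s_{j-1}}{s_j}(G_{j-1}+y_j)\ge\frac{G_{j-1}+y_j}{1-e^{-y_j}} .
$$

In particular $G_1\ge1$. For $j\ge2$, applying $t\ge1+\ln t$ to $t=G_{j-1}e^{-y_j}$ gives

$$
G_j\ge G_{j-1}+y_j+G_{j-1}e^{-y_j}\ge G_{j-1}+1+\ln G_{j-1}. \tag{4}
$$

We use (4) three times. First, it gives $G_j\ge j$. Substituting this back gives

$$
G_j\ge\sum_{i=1}^{j-1}(1+\ln i)\ge\ln j!\ge\tfrac j2\ln j .
$$

Substituting once more gives

$$
G_k\ge\sum_{j=3}^{k-1}(\ln j+\ln\ln j)\ge k(\ln k+\ln\ln k)-O(k). \tag{5}
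$$

The last step uses $\sum_{j\le k}\ln(k/j)\le k$, together with $\ln\ln k-\ln\ln j\le\ln(k/j)$ for $3\le j\le k$.

The right side of (5) does not depend on $\tau$, $a$, $b$ or $m$. By Lemma 1 and (3), $\mathrm{OPT}_d$ is at least this quantity divided by $a\beta$. Compare with (2), and let $m\to\infty$, then $a\to0$, then $b\to0$. Since $b/\beta\to1$, the lemma follows. ∎

Because $k\le n\le2k+2$, Lemma 5 gives the lower bound of Theorem 1(b) whenever $k\ge3$. Otherwise $n\le6$, and it suffices that $\Gamma_d(H)\ge1$. This completes the proof of Theorem 1.

### 3.3 Relationship to Index Policies

The price $\rho$ is an undiscounted Gittins index (Gittins, 1979), and (1) is the reservation price equation of Weitzman (1979). The optimality of index policies for branching processes is classical (Weiss, 1988). Lemma 2 is a version of this fact, included to keep the paper self-contained. Its accounting follows the prevailing-charge argument of Weber (1992), as developed by Dumitriu et al. (2003), Kleinberg et al. (2016) and, for trees, Boodaghians et al. (2020). A bottleneck variable like $W$ also appears in Aldous (1992). When the trees are paths, $1/\rho_0$ is the optimal benefit-to-cost ratio of Streeter (2019).

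These arguments show that the index policy pays for each threshold $z$ once. Lemma 3 concerns a policy that must buy nodes before seeing whether its earlier purchases were enough. It shows that the cap limits the resulting overpayment to $\ln(1/\eta)+2$ per threshold, however many levels share that threshold.

Algorithm 1 needs only the quantities used to compute the index. If the state space is finite, each $T_x$ is a step function that can jump only at the prices of other states, and

$$
T_x(z)=\mathbb E_{\ell\sim\mathcal K(x)}\Big[\prod_{y\in\ell}\mathbb P[W(y)>z]\Big].
$$

When $\mathcal K$ is given as an explicit table, this recursion and (1) yield all prices and tail functions in polynomially many arithmetic operations.

### 3.4 Maximizing Reward in a Single Tree

Suppose now that only one tree is available, and that each leaf has a reward $r\in[0,1]$ determined by its state. A policy earns the largest reward among the leaves it reveals, or 0 if it reveals none.

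**Theorem 2.** *Let $\delta\in(0,1/4]$. If some policy has expected reward $V$ and expected cost at most $\kappa>0$, then some beam pass has expected reward at least $V-\delta$ and expected cost at most*

$$
\frac{2}{\delta}\Big(\ln\frac{2H}{\delta}+2\Big)\kappa .
$$

*For $H\ge7$, there are problems on which expected cost $\Omega(\kappa\log H/\delta)$ is necessary.*

The worst-case factor is therefore $\Theta(\log H/\delta)$ whenever $\delta\ge1/H$.

*Proof.* Put $R=2\kappa/\delta$, and give a leaf with reward $r$ the price $R(1-r)$. Define the other prices as before. Equation (1), the first claim of Lemma 2, and Lemmas 3 and 4 hold with the same proofs for one tree and any nonnegative leaf prices.

Under the given policy, $\Psi$ starts at $\min\{R,W_0\}$. It ends no higher than $R$ times one minus the reward earned. By Lemma 2,

$$
\mathbb E[\min\{R,W_0\}]\le\kappa+R(1-V).
$$

Run Algorithm 1 with $d=0$ and $\eta=\delta/(2H)$. By Lemma 4, it earns at least $1-\min\{R,W_0\}/R$, except on an event of probability at most $\delta/2$. Its expected reward is thus at least $V-\kappa/R-\delta/2=V-\delta$. Lemma 3 gives the cost bound.

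For the lower bound, take the problem of Lemma 5 with $d=0$ and depth $H-1$, so that $k=\lfloor(H-1)/2\rfloor$. Attach $m$ of its first-stage gates to a new root. Also attach a path to level $H$, whose last expansion reveals a goal with probability $1-2\delta$ and nothing otherwise. Goals have reward 1, and all costs are 1.

An unrestricted policy can follow the path first, and make one attempt on the gates only if the path fails. For large $m$ it has $V\ge1-\delta/2$, and its expected cost is at most

$$
\kappa=2\delta\,\frac{k(1+a)}{ab}+2H .
$$

A beam pass makes all its choices before seeing the outcome of the path, so its expected reward is at most $1-2\delta+2\delta s_k$. To earn $V-\delta$ it needs $s_k\ge1/4$. By (3) and the bound $G_k\ge\frac k2\ln k$, its expected cost is then at least $k\ln k/(8a\beta)$. As $a,b\to0$, the ratio of this quantity to $\kappa$ tends to $\ln k/(16\delta)$. ∎

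### 3.5 Parallel Policies

We return to the problem of §3.1. A beam pass is restricted in two ways: it uses few rounds, and it cannot go back. We now show that $O(H)$ rounds cost only a constant factor once the second restriction is removed. A *parallel policy* expands any finite set of non-leaf frontier nodes in each round.

**Theorem 3.** *For every $\eta\in(0,1)$, some parallel policy finds a goal at expected cost at most $\mathrm{OPT}/\eta$, in an expected number of rounds at most $H/(1-\eta)$.*

The policy performs the work that best-first search is likely to request. This is the principle of speculative execution (Uht and Sindagi, 1995; Angelino et al., 2014). The guarantee comes from the fact that the possible requests form a chain.

*Proof.* Sample all trees in advance. Let $E_v$ be the event that best-first search, run on these trees, expands $v$. Until a goal is visible, the parallel policy expands in each round every frontier node $v$ with $\mathbb P[E_v\mid\text{history}]\ge\eta$.

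Let $J_{v,t}$ indicate that it expands $v$ in round $t$. Since $c(v)J_{v,t}$ is determined by the history before that round,

$$
\eta\,\mathbb E[c(v)J_{v,t}]\le\mathbb E[c(v)J_{v,t}\mathbf 1_{E_v}].
$$

Each node is expanded at most once. Summing over $v$ and $t$ and using Lemma 2 gives the cost bound. It also shows that each round is almost surely finite.

Now fix the history before a round. Call a visible non-leaf node *available* to best-first search if that search has not yet expanded it, and it is a root or the search has expanded its parent. Whenever best-first search expands a visible node, it takes the least available one in its fixed order. Parents of visible nodes are visible, so availability depends only on which visible nodes it has expanded. By induction, the visible nodes it expands form an initial segment of a sequence $v_1,v_2,\dots$ determined by the history. Hence $E_{v_1}\supseteq E_{v_2}\supseteq\cdots$.

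Let $P$ be the path to a goal found by best-first search. As no goal is yet visible, $P$ contains exactly one frontier node. This node is not a leaf, and it occurs in the sequence. Let $u$ be the first frontier node in the sequence that the parallel policy does not select, if there is one. The node of $P$ can be missed only if $E_u$ occurs, and this has conditional probability less than $\eta$.

Each round thus expands a new node of $P$ with conditional probability at least $1-\eta$. The path has $H$ non-leaf nodes, so $(1-\eta)\,\mathbb E[\text{rounds}]\le H$. ∎

### 3.6 Hidden States

Property (I) says that exploring one branch teaches us nothing about another. Theorem 1 fails badly without it.

**Theorem 4.** *Suppose that different trees are independent, but (I) need not hold within a tree. For $H\ge d+2$, there is a problem with unit costs in which $\mathrm{OPT}\le H^2$ and $\mathrm{OPT}_d\ge2^{H-d-2}$.*

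*Proof.* Let $k=H-d-1$. Each tree contains a complete binary tree of *main* nodes on levels $1,\dots,k$. One main node at level $k$, chosen uniformly and not marked, is the *secret*. Every main node $v$ has one further child, which starts a path to level $H$. Expanding the end of this path reveals whether the secret lies in the subtree of $v$. It reveals a goal if $v$ is itself the secret.

An unrestricted policy expands the root and locates the secret by binary search. At each of the levels $2,\dots,k$, it expands one main node and its path, and then the sibling if the answer is negative. This costs at most $H$ per level. Following the secret's own path brings the total to at most $kH\le H^2$.

A pass with lookback $d$ cannot expand a main node after expanding any node at level $H$. The set of main nodes it expands is therefore independent of the secrets. It succeeds only if this set contains a secret, so $q(\tau)\le2^{-(k-1)}c(\tau)$. The proof of Lemma 1 uses only independence between trees, and gives the result. ∎

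## 4 Conclusions

We have determined the worst-case value of backtracking in Bayesian tree search. Our main conclusions are:

- When the observed state of a node determines the law of its subtree, backtracking saves at most a factor of $\ln H+\ln\ln H+O(1)$ over beam search with restarts, and this is tight. Allowing $d$ levels of lookback replaces $H$ by $H/(d+1)$.
- The bound is attained by ranking nodes by price, choosing the width from a tail probability, and refusing any node more expensive than one already dropped.
- The logarithm comes from making irrevocable choices. With backtracking, an expected $2H$ rounds and twice the optimal cost always suffice.
- When the prior is known, a larger advantage over the best beam search requires branches that share hidden information. In that case the advantage can be exponential.

Our policies, like the optimal policy they are compared with, are given the prior. We have not determined how accurately the prices and tail functions must be learned to retain these guarantees, or whether the trade-off in Theorem 3 is the best possible.
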